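# Mixed membership estimation for categorical data with sequentially dependent weighted responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weighted Grade of Membership (WGoM) model fixes the mean of each response and leaves its distribution free. With two possible weights the mean determines the distribution, but with three or more it does not. We ask what happens when the distribution is chosen in the light of earlier responses. The spectral algorithm SCGoMA can then fail even though every response remains conditionally unbiased. For an $n\times n$ bounded response matrix with means of size $\rho$, its worst-case consistency threshold moves from $\rho\asymp\sqrt{\log n/n}$ to $\rho\asymp n^{-1/3}$. We show that this loss is avoidable. We propose a linear-time algorithm that attains, simultaneously for all subjects, the minimax rate for independent Normal responses. It allows an adaptive and unrecorded order of responses, and needs only a bound on the conditional variances. The proof rests on the fact that the maximal minors of its iterates are affine in each response.

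## 1 Introduction

Votes, ratings and questionnaire answers can be stored in an $N\times J$ response matrix $R$, whose rows are subjects and whose columns are items. The Grade of Membership model [1] explains such data through $K$ latent classes to which subjects belong in part, and it can be fitted by a spectral method [2]. Qing's Weighted Grade of Membership (WGoM) model [3] admits real-valued responses. It requires independent entries with $\mathbb E R=\Pi\Theta'$, where $\Pi$ holds the memberships and $\Theta$ the item parameters. The response distribution $\mathcal F$ is otherwise arbitrary.

Theorem 1 of [3] points out a dichotomy: a given mean determines $\mathcal F$ when there are $Q=2$ possible weights, and does not when $Q\ge3$. This has a consequence for data collected over time. Suppose that each response has the correct mean *given all earlier responses*. If $Q=2$, the responses are automatically independent. If $Q\ge3$, they need not be. In an election coded by $\{-1,0,1\}$, for example, early votes may affect how many later voters abstain without changing any voter's expected vote. Can the memberships still be estimated at the same rate, and does the algorithm SCGoMA of [3] achieve it?

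Existing per-subject theory does not answer these questions. Leave-one-out analyses [4, 5], including those for heavy tails [6], use independent entries. The results for dependent noise in [7], and for the Grade of Membership model in [8], keep the subjects independent. Online matrix completion [9] allows a sampling policy that depends on the past, but the policy is run by the analyst and the requests arrive at random. Here all $NJ$ responses may be dependent through an unknown mechanism. Our contributions are as follows.

- We formulate the sequential WGoM. For squared error, its minimax risk over any bounded set of weights is *exactly* that of the independent binary model (Proposition 1).
- We determine the extra error that sequential dependence causes for SCGoMA with bounded responses. It is of order $1/(\rho^3n)$. One early subject can make SCGoMA put all other subjects into a single class (Theorem 1).
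- We propose an algorithm, ChainGoMA, which has the independent-case error rate under every sequential law with bounded conditional variances (Theorem 2). A lower bound matches this rate, including the logarithm (Theorem 3).

The closest earlier idea is that of Ding, Hopkins and Steurer [10]. They use multilinear polynomials, whose second moments involve only variances, to obtain a correlated estimate of a rank-one spike in independent heavy-tailed noise. We also borrow the use of fresh data in each iteration [11] and the metric median [12, 13]. What we add is a median argument valid under sequential dependence, and a variance bound for the minors of a long product of rank-$K$ blocks.

### 1.1 Notation and organization

We write $[m]=\{1,\dots,m\}$. For a matrix $M$, the symbols $M'$, $M^+$, $M(S,T)$, $\sigma_k(M)$, $\|M\|$, $\|M\|_F$ and $\|M\|_{2\to\infty}$ denote its transpose, pseudoinverse, submatrix, $k$-th singular value, spectral norm, Frobenius norm and largest row norm. The projector onto its column space is $P_M$. For a matrix $X$ with $K$ columns, $\wedge X$ is the vector of its $K\times K$ minors, so that $\langle\wedge X,\wedge Y\rangle=\det(X'Y)$.

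A vector-valued function of a matrix is *multi-affine* if it is affine in each entry when the others are fixed. Our loss is
$$\operatorname{err}(\hat\Pi)=\min_{\mathcal P}\max_{i}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,$$
where $\mathcal P$ ranges over permutation matrices. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ and on $\kappa$ in Condition 1. The symbol $O(\cdot)$ denotes an upper bound.

Section 2 defines the model, and Section 3 studies SCGoMA. Sections 4 and 5 give the new algorithm and its guarantees. Section 6 concludes. All proofs are in the Appendix.

## 2 Sequential Weighted Grade of Membership model

Let $\Pi\in[0,1]^{N\times K}$ have rows summing to one, let $\Theta\in\mathbb R^{J\times K}$, and put $R_0=\Pi\Theta'$. The parameters are deterministic and $K$ is known.

**Definition 1.** The matrix $R$ follows the *sequential WGoM* with variance bound $\sigma^2$ if there are a filtration $(\mathcal G_t)$ and a possibly random enumeration $\omega_1,\dots,\omega_{NJ}$ of the cells $[N]\times[J]$ such that $\omega_t$ is $\mathcal G_{t-1}$-measurable, $R(\omega_t)$ is $\mathcal G_t$-measurable, and
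$$\mathbb E\big(R(\omega_t)\mid\mathcal G_{t-1}\big)=R_0(\omega_t),\qquad \operatorname{Var}\big(R(\omega_t)\mid\mathcal G_{t-1}\big)\le\sigma^2 .$$

Only $R$ is observed. WGoM is the independent case, with $\sigma^2=\rho\gamma$ in the notation of [3]. We use the balance conditions of [3], but do not require $N\gtrsim J$.

**Condition 1.** Every class has a pure subject, $\max_{j,k}|\Theta(j,k)|\le\rho$, $\sigma_K^2(\Pi)\ge\kappa N$, and $\sigma_K^2(\Theta)\ge\kappa\rho^2J$.

Our basic tool compares $R$ with a matrix having independent entries.

**Lemma 1.** Let $R$ follow the sequential WGoM and let $f$ be multi-affine.

1. Suppose $R^*$ has independent entries with mean $R_0$, and the conditional variance of each response is at most the variance of the same entry of $R^*$. Then $\mathbb E\|f(R)\|^2\le\mathbb E\|f(R^*)\|^2$.
2. Suppose $|R-R_0|\le2$ entrywise, and $R^*=R_0+2\Xi$, where $\Xi$ has independent uniform signs. Then $\mathbb E\|f(R)\|^p\le\mathbb E\|f(R^*)\|^p$ for all $p\ge1$.

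**Proposition 1.** Fix $a_1<a_2$.

1. If all responses lie in $\{a_1,a_2\}$, then they are independent.
2. Take any parameter set on which the entries of $R_0$ lie in $[a_1,a_2]$, and any vector-valued target $\psi(\Pi,\Theta)$. The minimax value of $\mathbb E\|\hat\psi-\psi\|^2$ over all sequential laws with
$$\mathbb E\big[(R(\omega_t)-a_1)(a_2-R(\omega_t))\mid\mathcal G_{t-1}\big]\ge0\quad\text{for all }t$$
equals its minimax value for independent responses in $\{a_1,a_2\}$.

Part 2 covers every set of weights with extremes $a_1$ and $a_2$, as well as some unbounded responses. It extends the classical reduction for a single bounded mean [14]. It does not supply an efficient algorithm or a bound that holds for all subjects at once.

## 3 SCGoMA under sequential responses

For a matrix $\hat H$ with $N$ rows, the *simplex step* consists of three operations:

1. Apply the successive projection (SP) algorithm [15] to the rows of $\hat H$, obtaining $K$ indices $\hat{\mathcal I}$.
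2. Form $\max(0,\hat H\hat H(\hat{\mathcal I},:)^+)$.
3. Normalize each row to sum to one, obtaining $\hat\Pi$.

SCGoMA is the simplex step applied to the top $K$ left singular vectors $\hat U$ of $R$.

**Theorem 1.** Let $J=n\le N\le2n$, let the responses lie in $[-1,1]$, and let $\hat\Pi$ be the output of SCGoMA. Put
$$\varepsilon_0=\sqrt{\frac{\log n}{\rho^2n}},\qquad \eta=\frac1{\rho^3n}.$$

1. Under the sequential WGoM and Condition 1, if $\varepsilon_0+\eta\le c$, then $\operatorname{err}(\hat\Pi)\le C(\varepsilon_0+\eta)$ with probability $1-O(n^{-5})$.
2. Let $n\to\infty$ through even integers, with $\varepsilon_0\to0$ and $\varepsilon_0/\eta\to0$. There are sequential WGoMs with $K=2$, $\kappa=1/3$ and weights $\{-1,0,1\}$ for which
$$\operatorname{err}(\hat\Pi)\ge(1-o_P(1))\min(1,2\eta).$$
If also $\eta\to\infty$, the Hamming error $\min_{\mathcal P}N^{-1}\sum_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1$ tends to $1$ in probability. This is also the limiting error of the constant guess $(\frac12,\frac12)$.

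For independent responses the error is $O(\varepsilon_0)$ [3]. Throughout the range $\sqrt{\log n/n}\ll\rho\ll n^{-1/3}$, SCGoMA is therefore consistent under WGoM but can be uninformative under the sequential WGoM.

The cause is a third-order term. With $E=R-R_0$, row $i$ of $\hat U$ involves sums of products $E(i,j)E(l,j)^2$. These have mean zero under independence. They are biased when the variance of a later response depends on the answer of subject $i$.

**Remark 1.** Bounded responses can be rounded at random to the two extreme weights without changing their means. By Proposition 1(1), this restores independence, and it repairs the example in Theorem 1. It does not preserve the variance. For signed data in which a fraction $p$ of the responses is nonzero, rounding raises the variance from order $p$ to order one, and so multiplies the error bound by $p^{-1/2}$. It is also unavailable for unbounded responses. The next algorithm has neither drawback.

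## 4 An algorithm for sequential responses

We run a subspace iteration in which no response is used twice.

### 4.1 The oracle case

Let $L=\lceil6\log_2(N+J)\rceil$, $n_0=\lfloor J/(3L)\rfloor$ and $n_1=\lfloor J/(3L^2)\rfloor$. Draw the following uniformly at random, independently of the responses:

- a partition $S_0,S_1,S_2$ of the subjects, with sizes differing by at most one;
- disjoint subsets $S_{0,1},\dots,S_{0,L}$ of $S_0$, each of size $\lfloor|S_0|/L\rfloor$;
- disjoint item sets $T_{b,h}$, for $b\in[L]$ and $0\le h\le L+1$, of size $n_0$ when $h\in\{0,L+1\}$ and size $n_1$ otherwise.

For $r\in\{1,2\}$, let $S^{(0)}=S_0\cup S_r$, and let $S^{(1)},S^{(2)},S^{(3)},\dots$ alternate as $S_{3-r},S_r,S_{3-r},\dots$. The $b$-th *chain* is
$$X_b^r=\Big(\prod_{h=0}^{L+1}R(S^{(h)},T_{b,h})\,R(S^{(h+1)},T_{b,h})'\Big)W_b^r. \tag{1}$$
The factors are ordered from left to right, and the $W_b^r$ are independent standard Normal matrices with $K$ columns. The rows of $X_b^r$ are indexed by $S_0\cup S_r$.

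Suppose $R=R_0$ and all the blocks have rank $K$. Then $X_b^r$ is almost surely $\Pi(S^{(0)},:)$ times an invertible matrix. That matrix cancels in
$$H_b(i,:)=\sqrt{|S_0|}\;X_b^r(i,:)\,X_b^r(S_0,:)^+, \tag{2}$$
where $r=2$ for $i\in S_2$ and $r=1$ otherwise. Hence
$$H_b=\Pi\Gamma,\qquad \Gamma=\sqrt{|S_0|}\,\Pi(S_0,:)^+ .$$
The rows of $H_b$ form a simplex whose vertices are the pure subjects, and the simplex step recovers $\Pi$.

### 4.2 The real case

With noise, we combine the $L$ chains by a median. The *metric median* of $L$ vectors is the one among them that is the center of the smallest closed ball containing more than half of them. If more than half lie within distance $u$ of a point, the metric median lies within $3u$ of that point.

**Algorithm 1 (ChainGoMA).** *Input:* $R$ and $K$. *Output:* $\hat\Pi$ and $\hat\Theta$.

1. Draw the sets above and compute the chains (1), multiplying from right to left.
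2. For each $i$, let $\hat H(i,:)$ be the metric median of $H_1(i,:),\dots,H_L(i,:)$.
3. Apply the simplex step to $\hat H$ to obtain $\hat\Pi$.
4. With $Y_b=X_b^1(S_{0,b},:)$, let $\hat\Theta$ be the entrywise median over $b\in[L]$ of
$$R(S_{0,b},:)'\,Y_b\,\big(\hat\Pi(S_{0,b},:)'Y_b\big)^{-1}.$$

An undefined inverse or normalization may be given any value.

Step 1 costs $O(NJK)$ operations. The vectors (2) lie in a common space of dimension at most $2KL$, and Steps 2 and 3 can be done in a basis of that space at cost $O(NK^2L^3)$. Step 4 costs $O(NJK+JK^2L)$. For fixed $K$, the total is $O(NJ)$ under Assumption 1 below. The algorithm uses neither $\sigma$, $\rho$ nor the order of the responses.

## 5 Theoretical results

**Assumption 1.** For a sufficiently large $C$ and a sufficiently small $c$,
$$\min(N,J)\ge CL^3,\qquad \sigma^2L\le c\,\rho^2\min\big(J,\sqrt{NJ}\big).$$

**Theorem 2 (Main result).** Let $R$ follow the sequential WGoM, and suppose Condition 1 and Assumption 1 hold. Put
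$$\varepsilon=\frac\sigma\rho\sqrt{\frac LJ}+\frac{\sigma^2}{\rho^2}\sqrt{\frac{L}{NJ}}.$$
With probability $1-O((N+J)^{-5})$, there is a permutation matrix $\mathcal P$ for which the outputs of Algorithm 1 satisfy
$$\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\le C\varepsilon,\qquad
\max_{j,k}\frac{|(\hat\Theta-\Theta\mathcal P)(j,k)|}{\rho}\le C\Big(\varepsilon+\frac\sigma\rho\sqrt{\frac LN}\Big).$$

In the regime $N\gtrsim J$ of [3], both bounds have order $\sqrt{\gamma\log(N+J)/(\rho J)}$, and the second part of Assumption 1 only says that this quantity is small. These are the rates of [3, Theorem 2]. They now hold without independence and without any restriction on $\max|R-R_0|$, and the bound for $\Theta$ is entrywise.

For $J\gg N$, the signal condition is the one used in [5, Theorem 1] for independent noise. The row-wise bound there has $L$ in place of $\sqrt L$ in its second term.

**Theorem 3.** Let $K=2$ and $\kappa\le1/4$. Let $N$ and $J$ be sufficiently large, with $J\ge\log N$. Suppose the responses are independent and Normal with variance $\sigma^2$. For every estimator there are parameters satisfying Condition 1 such that, with probability at least $1/2$,
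$$\operatorname{err}(\hat\Pi)\ge c\min\Big(1,\ \frac\sigma\rho\sqrt{\frac{\log N}J}+\frac{\sigma^2}{\rho^2}\sqrt{\frac{\log N}{NJ}}\Big).$$

Thus the membership rate in Theorem 2 cannot be improved when $\log J=O(\log N)$. The following instances assume $N\gtrsim J$ and the hypotheses of Theorem 2.

**Instance 1 (Signed responses with abstention).** Let $R(i,j)\in\{-1,0,1\}$. The probability of a nonzero response may depend on the entire history, as long as it is at most $p$. Then we can take $\sigma^2=p$, and the error is $O(\sqrt{pL/(\rho^2J)})$.

**Instance 2 (Adaptive item assignment).** At time $t$, a platform requests a response with probability $p_t\ge p$, chosen from the history. It records the answer divided by $p_t$, or zero if it makes no request. If requested answers have conditional mean $R_0(\omega_t)$ and conditional variance at most $\sigma_0^2$, the recorded matrix satisfies Definition 1 with $\sigma^2=(\sigma_0^2+\rho^2)/p$. The error is $O(\sqrt{(\sigma_0^2+\rho^2)L/(\rho^2pJ)})$ for every such policy.

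## 6 Conclusion

With three or more weights, a response distribution can react to earlier responses while its mean stays fixed. This freedom can defeat SCGoMA, but it does not change the optimal estimation rate, which ChainGoMA attains in linear time.

Our results have limitations. They assume that $K$ is known and that earlier responses do not shift later means. The constants are not optimized, and we have not evaluated the algorithm numerically. The requirement $\min(N,J)\ge CL^3$ excludes short questionnaires. For $J\gg N$, Assumption 1 asks for $\rho^2/\sigma^2$ to be up to $\sqrt L$ times larger than consistency alone requires. We do not know whether this last factor can be removed.

## Appendix A. Proofs under the sequential WGoM

### A.1 Proof of Lemma 1

We use a replacement argument of Lindeberg type that follows the adaptive order. Take $p=2$ in part 1. For a set of cells $\mathcal A$ and $x\in\mathbb R^{\mathcal A}$, define
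$$\Phi(\mathcal A,x)=\mathbb E\|f(x,R^*_{\mathcal A^c})\|^p .$$
For $\omega\notin\mathcal A$, the function $g(y)=\Phi(\mathcal A\cup\{\omega\},(x,y))$ is convex, and $\mathbb Eg(R^*(\omega))=\Phi(\mathcal A,x)$.

In part 1, $g$ is a convex quadratic. Its expectation cannot increase if the mean is kept and the variance is reduced. In part 2, $g$ lies below its chord on $[R_0(\omega)-2,R_0(\omega)+2]$. Among laws on this interval with mean $R_0(\omega)$, its expectation is therefore largest under the law of $R^*(\omega)$, as in [16].

Let $\mathcal A_t=\{\omega_1,\dots,\omega_t\}$. Since $\omega_t$ is $\mathcal G_{t-1}$-measurable, $\Phi(\mathcal A_t,R_{\mathcal A_t})$ is a nonnegative supermartingale in both cases. It starts at $\mathbb E\|f(R^*)\|^p$ and ends at $\|f(R)\|^p$. ∎

### A.2 Proof of Proposition 1

(1) Let $p_\omega$ be the unique law on $\{a_1,a_2\}$ with mean $R_0(\omega)$. For a fixed array $x$, the process
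$$\prod_{\omega\in\mathcal A_t}\mathbf 1\{R(\omega)=x(\omega)\}\prod_{\omega\notin\mathcal A_t}p_\omega(x(\omega))$$
is a martingale. Hence $\mathbb P(R=x)=\prod_\omega p_\omega(x(\omega))$.

(2) The binary model belongs to the sequential class, which gives one inequality. For the other, take any estimator in the binary model. By Jensen's inequality we may assume it is nonrandomized. Interpolating one entry at a time extends it to a multi-affine function $\tilde\psi$ on $\mathbb R^{N\times J}$.

The hypothesis says that each conditional variance is at most $(R_0(\omega)-a_1)(a_2-R_0(\omega))$, which is the variance of $p_\omega$. Apply Lemma 1(1) to $\tilde\psi-\psi(\Pi,\Theta)$. At every parameter, the sequential risk of $\tilde\psi$ is at most the binary risk of the original estimator. ∎

### A.3 Three auxiliary lemmas

**Lemma 2.** Suppose each class has a pure subject, and $\Gamma$ has $K$ rows and $K$ singular values in $[1/C_1,C_1]$. If $\|\hat H-\Pi\Gamma\|_{2\to\infty}\le u\le c$, the simplex step gives $\operatorname{err}(\hat\Pi)\le Cu$. Here $c,C$ depend only on $K$ and $C_1$.

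*Proof.* Under these hypotheses, Theorem 3 of Gillis and Vavasis [15] states that SP returns indices with $\|\hat H(\hat{\mathcal I},:)-\Gamma\|_{2\to\infty}\le Cu$, after relabeling the classes. Thus $\|\hat H(\hat{\mathcal I},:)^+-\Gamma^+\|\le Cu$. Since $\Gamma\Gamma^+=I$, each row of $\hat H\hat H(\hat{\mathcal I},:)^+$ is within $Cu$ of the corresponding row of $\Pi$. Taking positive parts does not increase the $\ell_1$ error, and normalizing at most doubles it. ∎

**Lemma 3.** Let $R^*$ have independent $\mathrm{Normal}(R_0(i,j),\sigma^2)$ entries. Consider at most $L$ multi-affine functions $f_b$ that depend on pairwise disjoint sets of cells and satisfy $\mathbb E\|f_b(R^*)\|^2\le2^{-10}$. Under the sequential WGoM,
$$\mathbb P\big(\#\{b:\|f_b(R)\|>1\}\ge L/5\big)\le2^{-L}.$$

*Proof.* For an index set $\mathcal B$, the tensor product $\bigotimes_{b\in\mathcal B}f_b$ is multi-affine. Markov's inequality and Lemma 1(1) give
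$$\mathbb P\big(\|f_b(R)\|>1\text{ for all }b\in\mathcal B\big)\le\mathbb E\prod_{b\in\mathcal B}\|f_b(R)\|^2\le\prod_{b\in\mathcal B}\mathbb E\|f_b(R^*)\|^2\le2^{-10|\mathcal B|}.$$
Sum over the at most $2^L$ sets of size $\lceil L/5\rceil$. ∎

The condition number of a product of $L$ blocks can be exponential in $L$. The next bound involves only the conditioning of the individual blocks.

**Lemma 4.** For $\ell\in[d]$, let $M_\ell\in\mathbb R^{m_{\ell-1}\times m_\ell}$ have rank $K$, and let $P_\ell$ project onto its row space. Suppose that, for $\ell<d$, this row space is the column space of $M_{\ell+1}$. Let $A_\ell=M_\ell+\sigma G_\ell$, where the $G_\ell$ are independent standard Normal matrices. Fix $D$ and $W\in\mathbb R^{m_d\times K}$ such that $DM_1$ and $P_dW$ have rank $K$, and set
$$Y=DA_1\cdots A_dW,\qquad Y_0=DM_1\cdots M_dW.$$
If
$$t_1\ge\frac{\sigma^2\|D\|_F^2}{\sigma_K^2(DM_1)},\qquad t_\ell\ge\frac{\sigma^2(K+m_{\ell-1}t_{\ell-1})}{\sigma_K^2(M_\ell)}\quad(\ell\ge2),$$
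then
$$\frac{\mathbb E\|\wedge Y-\wedge Y_0\|^2}{\|\wedge Y_0\|^2}\le\exp\Big(K\sum_{\ell=1}^dt_\ell+\frac{Kt_d\|W\|^2}{\sigma_K^2(P_dW)}\Big)-1 .$$

*Proof.* For independent square-integrable vectors $\xi_i\in\mathbb R^K$,
$$\mathbb E\det\Big(\sum_i\xi_i\xi_i'\Big)\le\det\Big(\sum_i\mathbb E\xi_i\xi_i'\Big). \tag{3}$$
The identically distributed case is classical [17]. In general, Cauchy–Binet writes the left side as
$$\frac1{K!}\sum_{i_1,\dots,i_K\text{ distinct}}\mathbb E\det\big(\xi_{i_1}^{(1)},\dots,\xi_{i_K}^{(K)}\big)^2,$$
where the superscripts denote independent copies of the family. Adding the nonnegative terms with repeated indices and expanding the determinants gives the right side.

Set $\Omega_0=D'D$ and $\Omega_\ell=P_\ell+t_\ell(I-P_\ell)$. Fix $Z\in\mathbb R^{m_\ell\times K}$. Diagonalizing $\Omega_{\ell-1}$, and using (3) and the rotation invariance of $G_\ell$, we get
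$$\mathbb E\det(Z'A_\ell'\Omega_{\ell-1}A_\ell Z)\le\det\big(Z'(M_\ell'\Omega_{\ell-1}M_\ell+\beta I)Z\big),\qquad\beta=\sigma^2\operatorname{tr}\Omega_{\ell-1}.$$
The matrix $M_\ell'\Omega_{\ell-1}M_\ell$ has the same range as $P_\ell$, and it equals $M_\ell'M_\ell$ when $\ell\ge2$. Let $s_1,\dots,s_K$ be its nonzero eigenvalues and $\Delta_\ell$ their product. The hypothesis on $t_\ell$ gives $\beta\le t_\ell s_k$ for every $k$.

Expand the last determinant by Cauchy–Binet in an eigenbasis. A squared minor of $Z$ that uses $r$ rows outside the range of $P_\ell$ has coefficient at most $\Delta_\ell(1+t_\ell)^Kt_\ell^r$. Its coefficient in $\det(Z'\Omega_\ell Z)$ is $t_\ell^r$. Therefore
$$\mathbb E\det(Z'A_\ell'\Omega_{\ell-1}A_\ell Z)\le\Delta_\ell(1+t_\ell)^K\det(Z'\Omega_\ell Z).$$
Applying this for $\ell=1,\dots,d$, conditionally on $Z=A_{\ell+1}\cdots A_dW$, yields
$$\mathbb E\|\wedge Y\|^2\le\det(W'\Omega_dW)\prod_\ell\Delta_\ell(1+t_\ell)^K.$$
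Without noise, the same computation gives $\|\wedge Y_0\|^2=\det(W'P_dW)\prod_\ell\Delta_\ell$. Moreover,
$$W'\Omega_dW\preceq\Big(1+\frac{t_d\|W\|^2}{\sigma_K^2(P_dW)}\Big)W'P_dW.$$

Finally, by Cauchy–Binet, each coordinate of $\wedge Y$ is a linear combination of products containing one minor from each $A_\ell$. Hence **$\wedge Y$ is multi-affine in the entries of $A_1,\dots,A_d$**. In particular $\mathbb E\wedge Y=\wedge Y_0$, and the claim follows. ∎

### A.4 Proof of Theorem 1

**An expansion.** Suppose $\varepsilon_0\le c$, so that $s=\rho\sqrt n$ is large, and let $E=R-R_0$. For unit vectors $x,y$, the sum $x'Ey$ is the terminal value of a martingale. Its increments have predictable bounds $2|x_iy_j|$, whose squares sum to $4$. Azuma's argument gives
$$\mathbb P(|x'Ey|>t)\le2e^{-t^2/8}.$$
Let $R_0=U\Sigma V'$ be a compact singular value decomposition. A net argument and a union bound show that, with probability $1-O(n^{-5})$,
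$$\|E\|\le C\sqrt n,\qquad\|EV\|_{2\to\infty}\le C\sqrt{\log n}.$$

Let $\mathcal I$ contain one pure subject from each class. Then $U=\Pi U(\mathcal I,:)$ and $U(\mathcal I,:)U(\mathcal I,:)'=(\Pi'\Pi)^{-1}$, so $\|U\|_{2\to\infty}\le C/\sqrt n$. Now
$$(EE'U)(i,k)=\|E(i,:)\|^2U(i,k)+\sum_{l\ne i}\sum_jE(i,j)E(l,j)U(l,k).$$
The first term is $O(\sqrt n)$, and the double sum is multi-affine. Bonami's inequality [18, Theorem 9.21] states that $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for a polynomial $f$ of degree two in independent uniform signs and $p\ge2$. By Lemma 1(2), the double sum therefore has $L^p$ norm at most $4p\sqrt n$. Taking $p=\lceil7\log n\rceil$ gives
$$\|EE'U\|_{2\to\infty}\le C\sqrt n\log n$$
with probability $1-O(n^{-5})$. We work on these events.

Let $\hat U\hat\Sigma\hat V'$ be the top $K$ decomposition of $R$. By Weyl's inequality, the diagonal entries of $\hat\Sigma$, like those of $\Sigma$, have order $s\sqrt n$. The matrices $A=\Sigma V'\hat V\hat\Sigma^{-1}$ and $B=\Sigma U'\hat U\hat\Sigma^{-1}$ have bounded norms, and
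$$\hat U=UA+E\hat V\hat\Sigma^{-1},\qquad\hat V=VB+E'\hat U\hat\Sigma^{-1}. \tag{4}$$
The first identity shows that the singular values of $A$ are $1+O(1/s)$. Repeated substitution gives
$$\hat U=UA+EVB\hat\Sigma^{-1}+EE'UA\hat\Sigma^{-2}+EE'EVB\hat\Sigma^{-3}+(EE')^2\hat U\hat\Sigma^{-4}. \tag{5}$$
After multiplication by $\sqrt n$, the last four terms have row norms $O(\varepsilon_0)$, $O(\varepsilon_0^2)$, $O(\eta)$ and $O(\eta/s)$, respectively. The last two bounds use only the spectral norm and $\eta=\sqrt n/s^3$.

Lemma 2, with $\hat H=\sqrt n\,\hat U$ and $\Gamma=\sqrt n\,U(\mathcal I,:)A$, proves part 1.

**The example.** The hypotheses of part 2 imply $\rho\to0$ and $s\to\infty$. Index the subjects by $0,\dots,n$. Let $x_0=0$, and let $x_1,\dots,x_n$ and $\beta_1,\dots,\beta_n$ be signs with $\sum_ix_i=\sum_j\beta_j=0$. Set
$$\Pi(i,:)=\tfrac12(1+x_i,\,1-x_i),\qquad\Theta(j,:)=\tfrac\rho2(1+\beta_j,\,1-\beta_j). \tag{6}$$
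Then $R_0(i,j)=\rho(1+x_i\beta_j)/2$, and Condition 1 holds with $\kappa=1/3$. With $\lambda=\rho n/2$, we may take
$$U=\Big(\frac{\mathbf 1}{\sqrt{n+1}},\frac{x}{\sqrt n}\Big),\qquad V=\frac{(\mathbf 1,\beta)}{\sqrt n},\qquad\Sigma=\lambda(I+O(1/n)).$$

Subject $0$ responds first, with independent values in $\{-1,1\}$ of mean $\rho/2$. Given this row, the other responses are independent, take values in $\{-1,0,1\}$, and satisfy
$$\mathbb P\big(R(i,j)=\pm1\mid R(0,:)\big)=\frac{w_j\pm R_0(i,j)}2,\qquad w_j=\frac{3+\beta_jR(0,j)}4 .$$
This is a sequential WGoM once $\rho\le1/2$. Put $y_i=\sqrt n\,\hat U(i,:)A^{-1}$.

**Rows $i\ge1$.** Let $V^{(i)}$ hold the top two right singular vectors of $R$ with row $i$ deleted. Given row $0$, it is independent of $E(i,:)$. By Hoeffding's inequality, $\|E(i,:)V^{(i)}\|\le C\sqrt{\log n}$ for all $i\ge1$ with probability tending to one.

Deleting row $i$ changes $R'R$ by $R(i,:)'R(i,:)$, and the relevant eigenvalue gap has order $\lambda^2$. The Davis–Kahan theorem gives
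$$\|P_{\hat V}-P_{V^{(i)}}\|\le\frac{C\|R(i,:)\|\,\|R(i,:)V^{(i)}\|}{\lambda^2}\le\frac{C\sqrt n\,(s+\sqrt{\log n})}{s^2n}\le\frac C{s\sqrt n}.$$
Hence $\|E(i,:)\hat V\|\le C\sqrt{\log n}$. By (4), uniformly in $i\ge1$,
$$y_i=(1,x_i)+O(\varepsilon_0). \tag{7}$$

**Row $0$.** Consider
$$(EE'EV)(0,:)=\sum_{l,j,k}E(0,j)E(l,j)E(l,k)V(k,:).$$
The terms with $l=0$ sum to $\|E(0,:)\|^2E(0,:)V=O_P(n)$. Given row $0$, the terms with $l\ge1$ and $j\ne k$ have total mean zero and total variance $O(n^2)$. The terms with $l\ge1$ and $j=k$ have total conditional variance $O(n)$ and total conditional mean
$$n\sum_jE(0,j)\Big(w_j-\frac{\rho^2}2\Big)V(j,:)=O_P(n)+\frac n4\sum_jE(0,j)R(0,j)\beta_jV(j,:).$$
Since $E(0,j)R(0,j)=1+O(\rho)$ and $\beta'V=\sqrt n\,(0,1)$, we obtain
$$(EE'EV)(0,:)=\tfrac14n^{3/2}\big((0,1)+o_P(1)\big).$$
Also $\hat\Sigma=\lambda(I+O(1/s))$ and $U'\hat U=A+O(1/s)$, so $B=A+O(1/s)$. Substitute into (5), using $n^2/(4\lambda^3)=2\eta$ and $\varepsilon_0=o(\eta)$. This gives
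$$y_0=(1,2\eta)+o_P(\eta). \tag{8}$$

**The output.** SP acts on the vectors $y_iA$, and $A$ is within $o(1)$ of an orthogonal matrix. If SP selects subject $0$, that subject is declared pure and has error $1$.

Otherwise, by (7), SP selects one subject from each class: after the first selection, the residuals in the same class are $O(\varepsilon_0)$, while those in the other class are bounded away from zero. By (7) and (8), the coordinates of $y_0$ in the selected basis are, up to order,
$$\tfrac12(1+2\eta,\,1-2\eta)+o_P(\eta).$$
After taking positive parts and normalizing, the $\ell_1$ distance from $(\frac12,\frac12)$ is $(1+o_P(1))\min(1,2\eta)$.

If $\eta\to\infty$, then with probability tending to one SP selects subject $0$ first, followed by some $i_*\ge1$. Write $y_i=z_1y_0+z_2y_{i_*}$. Equations (7) and (8) give $z_1=O_P(1/\eta)$ and $z_2=1+o_P(1)$, uniformly in $i\ge1$. All these subjects are thus asymptotically assigned to one class. Under either labeling, half of them have error $2-o_P(1)$ and the other half have error $o_P(1)$. ∎

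### A.5 Proof of Theorem 2

**Step 1: the random design.** Each of $S_0,S_1,S_2,S_{0,b},T_{b,h}$ is a uniformly random subset whose size is at least a large multiple of $L$. Apply Hoeffding's inequality for sampling without replacement [16] to each entry of the Gram matrices. With probability $1-O((N+J)^{-5})$, all these subject sets $S$ and item sets $T$ satisfy
$$\sigma_K^2(\Pi(S,:))\ge\frac{\kappa|S|}2,\qquad\sigma_K^2(\Theta(T,:))\ge\frac{\kappa\rho^2|T|}2. \tag{9}$$
Fix such sets. Each chain has $d=2L+4$ disjoint blocks, and their means $M_1,\dots,M_d$ have the matching row and column spaces required by Lemma 4.

Call a chain *well started* if $\|W\|^2\le C_Wm_d\,\sigma_K^2(P_dW)$. We have $\mathbb E\|W\|^2\le Km_d$, and $\sigma_K(P_dW)$ is distributed as the least singular value of a $K\times K$ Normal matrix. For a suitable $C_W=C_W(K)$, each chain is therefore well started with probability at least $1-2^{-10}$, independently of the others. With probability at least $1-2^{1-L}$, fewer than $L/5$ chains are badly started for each $r$.

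Fix such starting matrices. None of this conditioning affects the law of $R$.

**Step 2: the variance of one chain.** Consider a well started chain $X=X_b^r$, and let $Y=DX$ be either
$$\begin{pmatrix}|S_0|^{-1/2}X(S_0,:)\\ X(i,:)\end{pmatrix}\qquad\text{or}\qquad|S_{0,b}|^{-1/2}X(S_{0,b},:). \tag{10}$$
Let $Y_0$ be its value when $R=R_0$. We claim that, for the Normal matrix $R^*$ of Lemma 3,
$$\mathbb E\|\wedge Y(R^*)-\wedge Y_0\|^2\le C\varepsilon^2\|\wedge Y_0\|^2. \tag{11}$$

We have $\|D\|_F^2\le2$. By (9), $\sigma_K^2(DM_1)\ge\kappa^2\rho^2n_0/4$, and $\sigma_K^2(M_\ell)\ge\kappa^2\rho^2m_{\ell-1}m_\ell/4$ for $\ell\ge2$. With $v=4\sigma^2/(\kappa^2\rho^2)$, Lemma 4 thus applies with $t_\ell=u_\ell/m_\ell$, where
$$u_1=2v,\qquad u_\ell=\frac{v(K+u_{\ell-1})}{m_{\ell-1}} .$$
Here $m_\ell\ge N/4$ for even $\ell$, $m_1=m_{d-1}=n_0$, and $m_\ell=n_1\ge n_0/(2L)$ for the other odd $\ell$.

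Set
$$a=\frac v{n_0},\qquad q=\frac{v^2}{Nn_0},\qquad\delta=a+q\asymp\varepsilon^2.$$
Assumption 1 ensures $\delta\le1$, $8Lq\le1/2$ and $N\ge L^3$. We have $u_2=Ka+2Nq$, and for $1\le h\le L$,
$$u_{2h+2}\le2KLa+8Lq(K+u_{2h})\le8KL\delta+\tfrac12u_{2h}.$$
Hence $u_{2h+2}\le2^{-h}u_2+16KL\delta$ for $0\le h\le L$. Since $2^L\ge N$,
$$\sum_{h=0}^Lu_{2h+2}\le C(Nq+L^2\delta),\qquad u_{2L+2}\le CL\delta .$$
The last item set has size $n_0$, so
$$u_d\le Ka+4q(K+u_{2L+2})\le C\delta .$$
It follows that
$$\sum_{\ell\text{ even}}t_\ell\le\frac{C(Nq+L^2\delta)}N\le C\delta$$
and
$$\sum_{\ell\text{ odd}}t_\ell\le2a+\frac{8La}N\sum_{h=0}^L(K+u_{2h+2})\le Ca\Big(1+Lq+\frac{L^3}N\Big)\le C\delta .$$
Finally, $t_d\|W\|^2/\sigma_K^2(P_dW)\le C_Wu_d\le C\delta$. Lemma 4 now gives (11).

**Step 3: memberships.** Fix $i$, take $r$ as in (2), and use the first choice in (10). For each well started chain, let
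$$f_b=\frac{\wedge Y-\wedge Y_0}{C_2\varepsilon\|\wedge Y_0\|}.$$
These functions are multi-affine and involve disjoint sets of items. By (11), they satisfy the hypothesis of Lemma 3 for a large $C_2$. With probability at least $1-2^{-L}$, more than $3L/5$ chains therefore satisfy
$$\|\wedge Y-\wedge Y_0\|\le C_2\varepsilon\|\wedge Y_0\|. \tag{12}$$

Take such a chain. Assumption 1 makes $C_2\varepsilon$ small, so $Y$ has rank $K$. The cosine of the angle between $\wedge Y$ and $\wedge Y_0$ is the product of the cosines of the principal angles between the two column spaces. Hence (12) implies
$$\|P_Y-P_{Y_0}\|\le C_2\varepsilon. \tag{13}$$

The matrix $Y_0$ has the same column space as
$$F=\begin{pmatrix}F_0\\ \Pi(i,:)\end{pmatrix},\qquad F_0=|S_0|^{-1/2}\Pi(S_0,:),$$
and the singular values of $F_0$ lie in $[\sqrt{\kappa/2},1]$. By (13), $\|P_YF-F\|\le C\varepsilon$. Thus $P_YF$ is a basis of the column space of $Y$, and its upper block has full column rank.

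The vector $H_b(i,:)$ is the last row of $Y$ times the pseudoinverse of its upper block. This product is unchanged by a change of basis. Computing it from $P_YF$ gives
$$\|H_b(i,:)-\Pi(i,:)\Gamma\|\le C\varepsilon,\qquad\Gamma=F_0^+.$$
The metric median satisfies this bound with $3C$ in place of $C$. Take a union bound over $i$, using $2^{-L}\le(N+J)^{-6}$, and apply Lemma 2. This proves the membership bound. Relabel the classes so that $\mathcal P=I$.

**Step 4: item parameters.** Fix $j$ and discard the at most one chain with $r=1$ that uses item $j$. For each remaining well started chain, take the second choice in (10), and put
$$m=|S_{0,b}|\asymp N/L,\qquad F=m^{-1/2}\Pi(S_{0,b},:),\qquad g=m^{-1/2}(R-R_0)(S_{0,b},j).$$
Let $F_k$ be $F$ with column $k$ replaced by $g$. The determinant $\det(F_k'Y)=\langle\wedge F_k,\wedge Y\rangle$ is multi-affine in $R$. Given $Y$, it is a linear form in $g$ of norm at most $\|\wedge Y\|$, by Hadamard's inequality and because the columns of $F$ have norm at most one. By (11), its second moment under $R^*$ is at most $C\sigma^2\|\wedge Y_0\|^2/m$.

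Append these $K$ determinants, divided by a large multiple of $\sigma m^{-1/2}\|\wedge Y_0\|$, to the function $f_b$ defined as in Step 3. Different chains still involve disjoint cells, because the sets $S_{0,b}$ are disjoint. Apply Lemma 3, enlarging $C_2$ if necessary. With probability at least $1-2^{-L}$, more than $3L/5-1\ge L/2$ chains satisfy (12) and
$$\max_k|\det(F_k'Y)|\le C\sigma m^{-1/2}\|\wedge Y_0\|.$$

Take such a chain. The vector $\wedge Y_0$ is parallel to $\wedge F$, and $\|\wedge F\|\ge(\kappa/2)^{K/2}$. By (12), $|\det(F'Y)|\ge c\|\wedge Y_0\|$. Put $Z=Y(F'Y)^{-1}$, so that $F'Z=I$. Cramer's rule gives $\|g'Z\|\le C\sigma/\sqrt m$, and (13) gives $\|Z\|=1/\sigma_K(P_YF)\le C$.

With $\hat F=m^{-1/2}\hat\Pi(S_{0,b},:)$, Step 3 gives $\hat F'Z=I+O(\varepsilon)$. Row $j$ of this chain's estimate is therefore
$$(\Theta(j,:)+g'Z)(\hat F'Z)^{-1}=\Theta(j,:)+O\big(\rho\varepsilon+\sigma\sqrt{L/N}\big).$$
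The entrywise median obeys the same bound. A union bound over $j$ finishes the proof. ∎

### A.6 Proof of Theorem 3

We randomize the item parameters, as is done for Gaussian mixtures in [19], and use the parametrization (6). Let $x$ have $\lfloor N/3\rfloor$ entries equal to $1$, the same number equal to $-1$, and zeros on the remaining set $I_0$. For $u\in(0,1]$ and $i\in I_0$, put $x^{(i)}=x+ue_i$. The corresponding membership matrices are at distance $u$ from one another in our loss.

Draw the $\beta_j$ as independent uniform signs. Condition 1 holds for all these parameters except on an event of probability at most $2e^{-J/8}$.

Put $h=\rho/(2\sigma)$, $\nu=\min(1,Nh^2)$ and $w=hu$, and choose
$$u^2=c_1\min\Big(1,\frac{\log N}{J\nu h^2}\Big)$$
with a small $c_1\le1$. Then $w\le1$. This is immediate if $h\le1$, and follows from $J\ge\log N$ otherwise. Consequently $w^2\le\nu$.

Under $x$, the columns of $(R-\rho/2)/\sigma$ are independent copies of $y=\beta hx+\xi$, where $\beta$ is a uniform sign and $\xi$ is standard Normal. Replacing $x$ by $x^{(i)}$ leaves the law of the coordinates other than $i$ unchanged. Given those coordinates, $\beta$ has mean $\tau=\tanh(hx'y)$, and
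$$\mathbb E\tau^2\le\min(1,Nh^2+N^2h^4)\le2\nu.$$
The conditional likelihood ratio of coordinate $i$ is $e^{-w^2/2}(\cosh(wy_i)+\tau\sinh(wy_i))$. The $\chi^2$ divergence for one column is therefore
$$\cosh(w^2)-1+\sinh(w^2)\,\mathbb E\tau^2\le5\nu w^2 .$$

The Kullback–Leibler divergence for the whole matrix is thus at most $5J\nu h^2u^2\le5c_1\log N$. Since $|I_0|\ge N/3$, Fano's inequality shows that any rule misidentifies a uniformly chosen $i\in I_0$ with probability at least $3/4$. Any estimator then has loss at least $u/2$ with probability at least $3/4$. Removing the event on which Condition 1 fails leaves probability at least $1/2$, and hence some admissible parameter with this property. Finally,
$$\frac{\log N}{J\nu h^2}=\max\Big(\frac{\log N}{Jh^2},\frac{\log N}{NJh^4}\Big),$$
which gives the stated rate. ∎
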